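# How Many Checkpoints Does Redundancy Need? Flowtime Guarantees Independent of the Peak Service Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—The benefit of running a job on several machines of fluctuating speed depends on how often its copies are brought up to the state of the leader. Xu, de Veciana, Lau and Zhou allow such checkpoints only when a job arrives or departs. Their competitive ratios for the total flowtime grow linearly with the peak-to-mean service rate $\Delta$. We ask how many extra checkpoints it takes to remove this factor. We work in their mean-value model, assume that the speedup function is known, and compare with their offline optimum. Without extra checkpoints, there are clusters on which every $s$-speed online algorithm has ratio $\Omega(\Delta/s)$. With $O(\epsilon^{-5}\log\Delta)$ extra checkpoint times per arriving job, we obtain a $(1+\epsilon)$-speed $O(\epsilon^{-4})$-competitive algorithm for every cluster. It needs job sizes only if multitasking is forbidden. For any fixed speed and ratio, non-clairvoyant algorithms need $\Omega(\log\Delta)$ extra checkpoint times per job in the worst case, and clairvoyant ones need $\Omega(\log\Delta/\log\log\Delta)$.

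**Index Terms**—Online Scheduling, Redundancy, Checkpointing, Competitive Analysis, Resource Augmentation

## 1 Introduction

The service rate of a machine in a shared cluster varies over time. A scheduler can exploit this by running several copies of a job and occasionally *checkpointing* it, so that all copies resume from the most advanced state. Since checkpoints are costly, Xu et al. [1] take them *opportunistically*, that is, only at job arrivals and departures. Under this rule they analyze three algorithms, SRPT+R, Fair+R and LAPS+R.

The guarantees in [1] treat the peak rate $\Delta$ of a machine with unit mean rate as a constant. All three proofs give ratios linear in $\Delta$. For instance, the bound for SRPT+R at speed $1+\epsilon$ is $(1+2\Delta)(1+\epsilon)/\epsilon$, and it is derived by bounding the cost of SRPT without redundancy. But $\Delta$ is also the largest speedup that redundancy can give a job. These bounds therefore leave open whether an online scheduler can capture the benefit of redundancy.

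An example shows the difficulty. Suppose that each machine runs at rate $\Delta$ for one time unit out of every $\Delta$, with a random phase. A heavily replicated job advances at a rate of order $\Delta$ if it is checkpointed once per time unit. Without checkpoints, it gains at most $\Delta$ units of work over a single copy. Departures are thus a resource. An offline scheduler can keep small jobs waiting and complete them when a large job needs a checkpoint. An online scheduler does not know whether the wait will pay off.

In this paper we let the online scheduler add checkpoint times of its own, called *timers*, and ask how many it needs.

### Our Results

All results hold in the mean-value model of [1] with a known speedup function. The benchmark is the opportunistic offline optimum of [1].

- *New algorithm.* The PACE Algorithm is $(1+8\epsilon)$-speed $5\epsilon^{-4}$-competitive for $0<\epsilon\le1/12$ and uses $O(\epsilon^{-5}\log\Delta)$ timers per job (Theorem 1). Neither bound depends on the number of machines or on the job sizes. PACE is non-clairvoyant in a multitasking cluster and clairvoyant in a non-multitasking one. Its dependence on $\epsilon$ is worse than in [1], but its ratio is free of $\Delta$.

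- *New lower bounds.* Without timers, the worst-case ratio at speed $s$ is $\Omega(\Delta/s)$, even with randomization and clairvoyance (Theorem 2). With a constant number of timers per job it is still polynomial in $\Delta$ (Theorem 3). For non-clairvoyant scheduling with multitasking, $\Theta(\log\Delta)$ timers per job are necessary and sufficient for a constant ratio (Corollary 1).

- *New techniques.* We show that a longer checkpoint interval can substitute for more copies. We then match each checkpoint of the optimum with a timer that PACE used when its queue was suitably short.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents PACE and its analysis, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

The closest work is [1], from which we take the model and the benchmark. Its predecessor [2] also models machine service as a stationary process, but checkpoints periodically. Benoit et al. [3] optimize the checkpointing period of one application replicated on two failure-prone platforms. These papers do not determine how the competitive ratio depends on a per-job checkpoint budget.

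When the speed of a job does not depend on checkpoints, we have the classical model of speedup curves. Using resource augmentation [4], Edmonds [5] showed that equal sharing is constant-competitive at speed $2+\epsilon$. Edmonds and Pruhs [6] reduced the speed to $1+\epsilon$ with LAPS, which serves a fraction of the newest jobs. We borrow this selection rule and the use of arrival ranks from [6]. Their analysis does not cover our setting, where the two schedules have different speedups because they have different checkpoints. Our job values play the role of the dual variables of Anand, Garg and Kumar [7], and we ration timers with the familiar token bucket [8].

Trade-offs between preemptions and completion times go back to Motwani, Phillips and Torng [9]. Blue, Im and Lindermayr [10] recently obtained such trade-offs with predicted sizes, also for malleable jobs. In those models an interruption serves to reallocate machines, whereas here it also raises the rate of a job whose allocation does not change.

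## 3 System Model

A cluster has $M$ machines. Machine $i$ delivers service $S_i(t,\tau]$ during $(t,\tau]$, where $0\le S_i(t,\tau]\le\Delta(\tau-t)$ and $\mathbb E\,S_i(t,\tau]=\tau-t$. The processes have stationary increments and are independent and identically distributed. (Independence is implicit in [1, Lemma 1].) Put $g(0,u)=0$ and, for every integer $r\ge1$,
$$g(r,u)=\mathbb E\Big[\max_{i\le r}S_i(0,u]\Big].$$

Jobs $1,\dots,N$ arrive at times $a_1\le\dots\le a_N$ and have sizes $p_j>0$. A job with a larger index is *newer*. Job $j$ departs at time $c_j$, is *active* during $[a_j,c_j)$, and has flowtime $f_j=c_j-a_j$. The cost of a schedule is $\sum_jf_j$.

### 3.1 Job Processing

Between two consecutive checkpoints, a job has a fixed number $r\ge0$ of copies and a fixed share $x\in(0,1]$ of each of their machines. At all times, the products $xr$ sum to at most $M$. In a non-multitasking cluster, $x=1$.

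**Assumption 1** (mean-value model [1]). *At speed $s$, a stretch of length $u$ between checkpoints yields work $s\,x\,g(r,u)$. A job departs when its work, including that of the current stretch, reaches its size.*

**Lemma 1.** *(a) The function $g$ is nondecreasing in both arguments, and continuous and subadditive in $u$. For $r\ge1$, we have $u\le g(r,u)\le\min\{r,\Delta\}u$.*

*(b) For all positive integers $r$ and $z$, we have $g(zr,u)\le g(r,zu)$.*

*Proof.* Subadditivity follows from stationarity and $\max_i(X_i+X_i')\le\max_iX_i+\max_iX_i'$. The rest of (a) follows from the bounds on $S_i$ and the fact that a maximum of nonnegative terms is at most their sum.

For (b), let $X_1,\dots,X_z$ be the service of one machine in $z$ consecutive intervals of length $u$. Let $Y_1,\dots,Y_z$ be fresh independent copies of $S_1(0,u]$. For every $c\ge0$,
$$\max\Big\{c,\sum_kX_k\Big\}\ge c+\sum_k(X_k-c)^+,\qquad \max\Big\{c,\max_kY_k\Big\}\le c+\sum_k(Y_k-c)^+.$$
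The second inequality is a standard device, see [11]. The two right-hand sides have equal means. Condition on the other $r-1$ terms of the maximum and let $c$ be the largest of them, or $0$ if $r=1$. Then replacing $\sum_kX_k$ by $\max_kY_k$ does not increase the expected maximum. Doing this for each machine in turn changes $g(r,zu)$ into $g(zr,u)$. ∎

For $r\ge1$ and $\theta>0$, let
$$b(r,\theta)=\inf\{u>0: g(r,u)<\theta u\}\in[0,\infty].$$
This is how long $r$ copies can keep the pace $\theta$ without a checkpoint. Indeed, by continuity, $g(r,u)\ge\theta u$ for all $u\le b(r,\theta)$.

**Lemma 2.** *If $b(r',\theta)<\infty$, then for all $r$ and $u$,*
$$g(r,u)\le\theta\,\big(b(r',\theta)+u+ur/r'\big).$$

*Proof.* Assume $r\ge1$, let $z=\lceil r/r'\rceil$, and take any $v$ with $g(r',v)<\theta v$. By Lemma 1,
$$g(r,u)\le g(r',zu)\le\lceil zu/v\rceil\,\theta v\le\theta(zu+v).$$
Take the infimum over $v$. ∎

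### 3.2 Competitive Performance Metrics

Jobs may be checkpointed only at the *epochs* of a schedule. These are the arrival times, the schedule's own departure times, and its *timers*.

**Definition 1.** *An algorithm has* timer budget $K$ *if, for every $t$, it uses at most $K\,|\{j:a_j\le t\}|$ timers up to time $t$.*

**Remark 1.** Budget $0$ is the opportunistic rule of [1]. As in that rule, we restrict the times at which checkpoints occur, and any number of jobs may be checkpointed at one epoch.

Let $OPT$ be the optimal offline cost at unit speed with budget $0$. An algorithm is *$s$-speed $R$-competitive* if its expected cost at speed $s$ is at most $R\cdot OPT$ on every input. Algorithms know $M$, $\Delta$ and $g$. A *clairvoyant* algorithm learns $p_j$ at time $a_j$, and a *non-clairvoyant* one learns it at time $c_j$.

## 4 Algorithm Design with a Timer Budget

### 4.1 PACE Algorithm and the performance guarantee

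Fix $0<\epsilon\le1/12$ and let
$$\beta=\epsilon^3,\qquad B=\lceil6\epsilon^{-4}\rceil,\qquad D=\lfloor\log_{1+\epsilon}\Delta\rfloor,\qquad\theta_l=(1+\epsilon)^l.$$
PACE keeps a supply of tokens for each *level* $l=1,\dots,D$. When the queue is short, it replicates the newest jobs and runs them at the highest pace $\theta_l$ for which it can pay. When the queue is long, it uses neither redundancy nor timers.

An *event* is an arrival or a departure under PACE. Simultaneous events are handled one at a time, departures first and then arrivals in index order. The *height* of an event is the number of active jobs, counting the job that arrives or departs.

---

**Algorithm 1: PACE.** At every epoch, do the following.

1. Checkpoint all jobs. For each event at this epoch, of height $\nu$, create at each level $1,\dots,D$ exactly $B$ *free* tokens and $B$ tokens with *tag* $\nu/(1-\epsilon)$.
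2. Let $n$ be the number of active jobs, and idle if $n=0$. An unspent token is *usable* if it is free or its tag is at least $n$.
3. **Heavy case, $n\ge M/\epsilon^2$.**
   - With multitasking, let $z=\lfloor\epsilon n/M\rfloor$. Run the $zM$ newest jobs, $z$ on each machine, with share $1/z$.
   - Without multitasking, take the $\lceil\epsilon n\rceil$ newest jobs. Run the $M$ of them with the least remaining work, one on each machine.
4. **Light case, $n<M/\epsilon^2$.**
   - Run the $m=\lceil\beta n\rceil$ newest jobs on $r=\lfloor M/m\rfloor$ machines each, with share $1$.
   - Select the largest $l\in\{0,\dots,D\}$ such that either $b(r,\theta_l)=\infty$, or $b(r,\theta_l)>0$ and level $l$ has a usable token.
   - If $b(r,\theta_l)<\infty$, set an alarm for that length of time. If it rings before the next event, it becomes a timer and one usable token of level $l$ is spent. Otherwise cancel it.

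---

The selection is well defined because $b(r,1)=\infty$. Tags prevent a later surge of jobs from exhausting the tokens created while the queue was short. Free tokens answer an optimum that keeps old jobs waiting.

**Theorem 1.** *PACE has timer budget $4BD=O(\epsilon^{-5}\log\Delta)$. In both modes and for every $s\ge1+8\epsilon$, it is $s$-speed $5\epsilon^{-4}$-competitive. Its multitasking version is non-clairvoyant.*

### 4.2 Proof of Theorem 1

Each job causes two events, each event creates $2BD$ tokens, and each timer spends one. This proves the budget. To bound the cost $ALG$ of PACE, we give every job a value and show that PACE collects value quickly whenever its queue is much longer than that of the optimum.

Stars refer to an optimal schedule; the proof works for any unit-speed schedule with budget $0$. Let $n(t)$ and $n^*(t)$ be the numbers of active jobs. A *slot* is an interval $[t_0,t_1)$ between consecutive epochs of PACE.

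The *rank* of job $j$ is the number of jobs $i\le j$ that are active under PACE. It never increases after time $a_j$. A job $j$ served at time $t$ is among the $\lceil\epsilon n(t)\rceil$ newest, so its rank exceeds $(1-\epsilon)n(t)$. Hence
$$n(\tau)\ge(1-\epsilon)\,n(t)\qquad\text{for all }\tau\in[a_j,t].\tag{1}$$
The same lower bound holds for the height of every event from the arrival of $j$ up to time $t$.

In a light slot, $mr\ge M-(m-1)>M-\beta n>(1-\epsilon)M$. Thus $r\ge1$ and
$$\frac1r\le\frac{\beta n+1}{(1-\epsilon)M}.\tag{2}$$

#### 4.2.1 Setting of job values

For an epoch $e$ of the optimum other than the first, let $u_e$ be the time since its previous epoch, and let
$$Q_e=n(e^-)+n^*(e^-).$$
Let $\mathcal E_j$ be the set of these epochs in $(a_j,c_j^*]$. Write $r_{je}$ and $x_{je}$ for the number of copies and the share that the optimum gives job $j$ just before $e$. By subadditivity,
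$$p_j\le\sum_{e\in\mathcal E_j}x_{je}\,g(r_{je},u_e).\tag{3}$$

Define $U_j=\frac1M\sum_{e\in\mathcal E_j}u_ex_{je}r_{je}Q_e$. No job arrives during $(e-u_e,e)$, so $Q_e\le n(\tau)+n^*(\tau)$ throughout that interval. Therefore
$$\sum_jU_j\le ALG+OPT.\tag{4}$$
Moreover, (3) and $g(r,u)\le ru$ give
$$U_j\ge\frac{p_j}{M}\min_{e\in\mathcal E_j}Q_e.\tag{5}$$

If some job leaves the optimum at time $e$, fix one such job $i(e)$ and put
$$k_e=\min\big\{n^*(e^-),\ |\{i\ge i(e):a_i<e\}|\big\}.$$
Call $e\in\mathcal E_j$ *inherited* for $j$ if $i(e)$ is defined and $i(e)<j$. Otherwise call it *fresh*. Let $H_j$ be the sum of $f^*_{i(e)}/k_e$ over the inherited epochs of $j$.

A job for which $e$ is inherited is newer than $i(e)$ and is active in the optimum just before $e$. There are at most $k_e$ such jobs, so
$$\sum_jH_j\le OPT.\tag{6}$$
The *value* of job $j$ is
$$V_j=\frac{U_j}{1-3\epsilon}+\frac1\beta\Big(3f_j^*+\frac{6f_j+2H_j}{B}\Big).$$

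#### 4.2.2 Matching the checkpoints of the optimum with timers

A slot $J$ is *paid at level $l$* if a token of level $l$ is spent at its end. Write $n_J$ for its number of active jobs and $r_J$ for its number of copies per served job. Its length is $|J|=b(r_J,\theta_l)$.

**Lemma 3.** *Suppose that job $j$ is served at a time $t\ge c_j^*$, and that level $l\in\{1,\dots,D\}$ has no usable token at the start of the slot containing $t$. Then each $e\in\mathcal E_j$ can be assigned a slot $J(e)$ paid at level $l$ so that*
$$n_{J(e)}\le\frac{Q_e}{1-\epsilon}\qquad\text{and}\qquad\sum_{e\in\mathcal E_j}|J(e)|\le\frac{6f_j+2H_j}{B}.$$

*Proof.* All tokens in this proof have level $l$.

**Part I: fresh epochs.** List the events from the arrival of $j$ up to time $t$. Insert the departures of the optimum in $(a_j,t]$ into the list. At each time $e$, place them before the events, starting with $i(e)$.

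Fix an integer $y$. Call an event *low* if its height is at most $y$, and *high* otherwise. We claim that
$$|\{\text{fresh }e:Q_e\le y\}|\le2\,|\{\text{low events in the list}\}|.\tag{7}$$

Consider a fresh epoch $e$ with $Q_e\le y$. If $i(e)$ is undefined, some job arrives at $e$. The first such arrival has height at most $n(e^-)+1\le Q_e$, so it is low. Epochs of this kind are thus no more numerous than the low events.

For every other such epoch, mark the departure of $i(e)$, and note that $i(e)\ge j$. The high events cut the list into segments. We show that no segment has more marks than low events.

- If a segment begins with the arrival of $j$, then every job with a marked departure in it also arrives in it.
- Any other segment follows a high event, after which PACE has at least $y$ active jobs. Let its first mark be at time $e$. Since $n(e^-)\le y-n^*(e^-)$, the segment contains at least $n^*(e^-)$ departures of PACE before this mark. Each mark in the segment belongs either to one of the $n^*(e^-)$ jobs then active in the optimum, or to a job that arrives later in the segment.

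This proves (7).

Now sort the fresh epochs by increasing $Q_e$ and the events by increasing height. Map the $v$-th epoch to the $\lceil v/2\rceil$-th event. By (7), this event exists and has height at most $Q_e$.

By the statement following (1), its $B$ tagged tokens have tag at least $n(t)$. They would be usable at time $t$, so they have all been spent. They paid for $B$ slots in $[a_j,t]$, each with at most $Q_e/(1-\epsilon)$ active jobs. Let $J(e)$ be the shortest of these slots. Different tokens pay for disjoint slots and each event is used at most twice. Hence the fresh epochs contribute at most $2f_j/B$ to the sum.

**Part II: inherited epochs.** Every free token created by time $t$ has been spent. Let $J_1,J_2,\dots$ be the slots paid by these tokens, latest first.

At least $n_{J_v}-n(t)$ jobs depart from the end of $J_v$ up to time $t$, and their free tokens pay for later slots. Therefore
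$$n_{J_v}\le n(t)+(v-1)/B.\tag{8}$$

Let $e$ be inherited. At least $k_e$ jobs arrive during $[a_{i(e)},t]$, so the slots $J_1,\dots,J_{Bk_e}$ exist and lie in that interval. Let $J(e)$ be the shortest of them. By (8) and (1),
$$n_{J(e)}\le n(t)+n^*(e^-)\le Q_e/(1-\epsilon).$$
To bound the lengths, we distinguish two cases.

*Case 1: $a_j-a_{i(e)}>f_j$.* Since $a_j<e=c^*_{i(e)}$, we have
$$t-a_{i(e)}\le2\,(a_j-a_{i(e)})\le2f^*_{i(e)}.$$
Thus $|J(e)|\le2f^*_{i(e)}/(Bk_e)$, and these epochs contribute at most $2H_j/B$.

*Case 2: $a_j-a_{i(e)}\le f_j$.* We first show that, for each $k$, at most $2k$ inherited epochs have $k_e\le k$.

- At most $k$ of them have $n^*(e^-)\le k$, because all their jobs $i(e)$ are active in the optimum just before the earliest of them.
- At most $k$ of them have $|\{i\ge i(e):a_i<e\}|\le k$, because this set has at least $j-i(e)+1$ elements.

Sort the epochs of Case 2 by increasing $k_e$. The $v$-th one then has $k_e\ge\lceil v/2\rceil$. Divide $J_1,J_2,\dots$ into consecutive blocks of $B$ slots. For the $v$-th epoch, $|J(e)|$ is at most the average length in block $\lceil v/2\rceil$. Each block is used at most twice, and the blocks used lie in $[a_j-f_j,c_j]$. These epochs therefore contribute at most $4f_j/B$.

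Adding the three contributions completes the proof. ∎

**Lemma 4.** *If job $j$ is served at a time $t\ge c_j^*$ in a light slot with selected level $l$, then $p_j\le\beta\,\theta_{l+1}V_j$.*

*Proof.* Let $r$ be the current number of copies per served job. We choose a pair $(r_e,n_e)$ for each $e\in\mathcal E_j$.

If $b(r,\theta_{l+1})=0$, take $(r,n(t))$. Otherwise $l<D$, because $\theta_{D+1}>\Delta$. By the choice of $l$, level $l+1$ then has no usable token, and we take $(r_{J(e)},n_{J(e)})$ from Lemma 3.

In both cases the pairs satisfy (2). By (1) or Lemma 3, respectively, we also have $n_e\le Q_e/(1-\epsilon)$ and
$$\sum_eb(r_e,\theta_{l+1})\le(6f_j+2H_j)/B.$$
Apply Lemma 2 to each term of (3), using $x_{je}\le1$ and $x_{je}r_{je}\le M$. This gives
$$\begin{aligned}\frac{p_j}{\theta_{l+1}}&\le\sum_{e\in\mathcal E_j}\Big(b(r_e,\theta_{l+1})+u_e+\frac{u_ex_{je}r_{je}}{r_e}\Big)\\&\le\frac{6f_j+2H_j}{B}+f_j^*+\frac{f_j^*}{1-\epsilon}+\frac{\beta U_j}{(1-\epsilon)^2}\ \le\ \beta V_j.\qquad∎\end{aligned}$$

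#### 4.2.3 Performance bound

For the non-multitasking mode we need one more fact, which is proved in Appendix A.

**Lemma 5.** *Suppose that, without multitasking, job $j$ is served at time $t$ in a heavy slot and has remaining work $y$. Let $T=\epsilon^2n(t)y/(sM)$. Then $n(\tau)\ge(1-3\epsilon)n(t)$ for all $\tau\in[a_j,t+T]$.*

Pay PACE $V_j/p_j$ for each unit of work on job $j$, spreading the work of a slot evenly over that slot. These payments total $\sum_jV_j$. Case III below adds a bonus.

Let $\sigma=1+6\epsilon$, so that $s\ge(1+\epsilon)\sigma$. We claim that at every time $t$ the rate of payment is at least
$$\sigma\,(n-n^*/\beta),\tag{9}$$
where $n=n(t)$ and $n^*=n^*(t)$. This is trivial if $n=0$.

**Case I: a light slot with selected level $l$.** At least $\beta n-n^*$ served jobs have $c_j^*\le t$. The slot is no longer than $b(r,\theta_l)$, so each of them advances at average rate at least $s\theta_l\ge\sigma\theta_{l+1}$. By Lemma 4, each earns at rate at least $\sigma/\beta$, which gives (9).

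**Case II: a heavy slot with multitasking.** Here $m=zM\ge\epsilon n/2\ge\beta n$ jobs are served, each at rate $sM/m$. At least $m-n^*$ of them have $c_j^*\le t$. For these, (1) and (5) give $V_j/p_j\ge n/M$. The total rate is at least $\sigma(n/m)(m-n^*)$, which gives (9).

**Case III: a heavy slot without multitasking.** It suffices that each of the $M$ served jobs earns at rate at least $\sigma n/M$. Take such a job $j$, with $y$ and $T$ as in Lemma 5.

If $c_j^*\le t+T$, then Lemma 5 and (5) give $V_j/p_j\ge n/M$, which is enough. Otherwise $f_j^*\ge T$, and we pay a bonus at rate $\sigma n/M$.

To bound the bonus, fix any time $t$ at which $j$ receives it. From then on, $j$ is served in heavy slots for at most $y/s$ time. By (1), the queue has at most $n(t)/(1-\epsilon)$ jobs at those times. The bonus of $j$ from $t$ onward is therefore at most
$$\frac{\sigma\,n(t)\,y}{(1-\epsilon)sM}=\frac{\sigma T}{(1-\epsilon)\epsilon^2}\le\frac{2f_j^*}{\epsilon^2}.$$
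Since this holds for every such $t$, all bonuses together amount to at most $2\,OPT/\epsilon^2$.

Finally, integrate (9) and apply (4) and (6). Since $(1-3\epsilon)^{-1}\le1+4\epsilon$ and $6/(B\beta)\le\epsilon$, we obtain
$$(1+6\epsilon)\Big(ALG-\frac{OPT}\beta\Big)\le(1+5\epsilon)\,ALG+\Big((1+4\epsilon)\beta+3+\frac2B+2\epsilon\Big)\frac{OPT}{\beta}.$$
For $\epsilon\le1/12$ this yields $\epsilon\,ALG\le5\,OPT/\beta$, which proves Theorem 1. ∎

## 5 Lower Bounds on the Timer Budget

### 5.1 Hard clusters and the performance limits

The bounds in this section hold for randomized algorithms. The algorithm may multitask while our offline schedules do not, so the bounds apply in both modes.

**Theorem 2.** *For all $s\ge1$ and $\Delta\ge8$, there is a cluster with peak rate $\Delta$ and $O(s\Delta)$ machines on which every $s$-speed online algorithm with budget $0$, even a clairvoyant one, has competitive ratio at least $\Delta/(256s)$.*

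**Theorem 3.** *Let $s\ge1$, $K\ge0$, $L=\lceil192s(K+2)\rceil$ and $\Delta\ge2^L$. There is a service process with peak rate $\Delta$ such that, for all sufficiently large $M$, every $s$-speed online algorithm with budget $K$ has competitive ratio at least*
$$\frac{\Delta^{1/L}}{160\,s}\ \text{ if it is non-clairvoyant},\qquad\frac{\Delta^{1/L}}{160\,sL}\ \text{ if it is clairvoyant}.$$

Solving these bounds for $L$ and combining them with Theorem 1 gives the following.

**Corollary 1.** *Fix $s>1$ and a sufficiently large constant $R$. Consider the least budget that permits an $s$-speed $R$-competitive algorithm on every cluster with peak rate $\Delta$. As $\Delta\to\infty$, it is $\Theta(\log\Delta)$ for non-clairvoyant algorithms with multitasking. For clairvoyant algorithms in either mode, it is $\Omega(\log\Delta/\log\log\Delta)$ and $O(\log\Delta)$.*

Both theorems use the same family of processes. Given $L\ge1$ with $\rho=\Delta^{1/L}\ge2$, put
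$$\Delta_i=\rho^{L+1-i},\qquad d_i=\Delta^{2(i-1)},\qquad w_i=\Delta_id_i,\qquad r_0=\lceil L\Delta\rceil.$$
Each machine independently draws a uniform type $i\in\{1,\dots,L\}$ and a uniform phase. In each period of length $w_i$, it runs at rate $\Delta_i$ for one burst of length $d_i$ and delivers nothing otherwise. This process has stationary increments, mean rate $1$ and peak rate $\Delta$. Appendix B proves the following lemma.

**Lemma 6.** *For $1\le i\le L$, we have $g(r_0,d_i)\ge w_i/4$, and $g(r,u)\le w_i+\Delta_{i+1}u$ for all $r$ and $u$.*

### 5.2 Proof of Theorem 2

Take $L=1$, so that $g(r_0,1)\ge\Delta/4$ and $g(r,u)\le\Delta+u$. Let $q=\lceil16s\rceil$ and $M=qr_0+1$. Input $I_0$ has $q$ small jobs of size $1$ at time $0$. Input $I_1$ also has $q$ large jobs of size $q\Delta/4$ at time $1$.

By subadditivity, $g(r_0,8/\Delta)\ge g(r_0,1)/\lceil\Delta/8\rceil\ge1$. Running each small job on $r_0$ machines therefore gives $OPT(I_0)\le8q/\Delta$.

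On $I_1$, keep the small jobs waiting until time $1$, and then run them one after another on one machine. They create epochs at times $2,\dots,q+1$. With $r_0$ copies each and checkpoints at these epochs, the large jobs finish by time $q+1$. Hence $OPT(I_1)\le3q^2$.

Suppose that an algorithm has ratio at most $\Delta/(256s)$. Let $Z$ be the number of small jobs that depart after time $1$. Its distribution is the same on both inputs. On $I_0$ the cost is at least $Z$, so $\mathbb EZ\le q/(32s)$. By Markov's inequality and $q\ge16s$, we have $Z+1\le q/(8s)$ with probability at least $1/2$.

In that case, let the first large job of $I_1$ depart at time $1+T$. It has at most $Z+1$ stretches, so
$$q\Delta/4\le s\big((Z+1)\Delta+T\big)\le q\Delta/8+sT.$$
Every large job thus has flowtime at least $q\Delta/(8s)$. The expected cost on $I_1$ is at least $q^2\Delta/(16s)\ge\frac{\Delta}{48s}\,OPT(I_1)$, a contradiction. ∎

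### 5.3 Proof of Theorem 3

#### 5.3.1 The inputs

Let $P=2d_L$, let $q\ge P$ be a multiple of $L$, and let $M\ge3qr_0$. Define
$$T_0=P,\qquad T_i=T_{i-1}+\frac{q\rho d_i}{16s}.$$
Since the $d_i$ grow geometrically,
$$T_{i-1}-T_0\le\frac{q\rho d_i}{8s\Delta^2}.\tag{10}$$

At time $0$, every input has $q$ *clock* jobs of size $P$, and $L$ *helper* jobs of sizes $P-d_1,\dots,P-d_L$. A *class-$i$ job* has size $qw_i/4$. For $1\le i\le L$, input $I_i$ also contains the following jobs.

- Against a non-clairvoyant algorithm, it has $q$ class-$i$ jobs at time $T_0$.
- Against a clairvoyant algorithm, it has $q/L$ class-$k$ jobs at time $T_{k-1}$, for each $k\le i$.

Every input has at most $3q$ jobs.

#### 5.3.2 An upper bound on the optimal cost

On $I_i$, start each clock job and each helper on a machine of its own. When helper $i$ departs, suspend the clock jobs, each of which has work $d_i$ left. When the class-$i$ jobs arrive, resume the clock jobs one after another. They create $q$ epochs spaced $d_i$ apart.

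By Lemma 6, a class-$i$ job with $r_0$ copies and these checkpoints has flowtime at most $qd_i$. Run each job of a class $k<i$ on one machine, which takes time $qw_k/4\le qd_i$. The helpers take at most $P\le qd_i$. By (10), $T_{i-1}\le2qd_i$, so each clock job has flowtime at most $3qd_i$. Altogether,
$$OPT(I_i)\le5q^2d_i.\tag{11}$$

#### 5.3.3 A lower bound on the online cost

We define a reference run of the algorithm. In the clairvoyant case, it is the run on $I_L$. In the non-clairvoyant case, it is the run in which the $q$ jobs arriving at $T_0$ are too large to finish by $T_L$.

The reference run has at most $3(K+2)q\le Lq/(64s)$ epochs. Let $E_i$ count those in $(T_{i-1},T_i)$, and fix an $i$ with $\mathbb EE_i\le q/(64s)$. By Markov's inequality and $q\ge32s$, with probability at least $1/2$ we have
$$E_i+1\le q/(16s).\tag{12}$$

With the same random choices, the run on $I_i$ agrees with the reference run until time $T_i$ or the first departure of a class-$i$ job, whichever is earlier. Suppose that (12) holds and that this departure occurs before $T_i$. Split the departing job's stretch at $T_{i-1}$ if necessary, which can only increase its work.

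By (10) and $w_i\ge\rho d_i$, its work before $T_{i-1}$ is at most $s\Delta(T_{i-1}-T_0)<qw_i/8$. By Lemma 6 and $\Delta_{i+1}\rho d_i=w_i$, its later work is at most
$$s\big((E_i+1)w_i+\Delta_{i+1}(T_i-T_{i-1})\big)\le qw_i/8.$$
The total is less than the size of the job, a contradiction.

Hence, with probability at least $1/2$, every class-$i$ job has flowtime at least $q\rho d_i/(16s)$. There are $q$ such jobs in the non-clairvoyant case and $q/L$ in the clairvoyant case. Comparing with (11) proves Theorem 3. ∎

## 6 Conclusions and Future Directions

The linear dependence on $\Delta$ in [1] is forced by opportunistic checkpointing. In the same model, $O(\log\Delta)$ timers per job remove it at any fixed speed above one, and non-clairvoyant algorithms need this many in the worst case. For clairvoyant algorithms a gap of $\log\log\Delta$ remains, and we have not optimized the dependence on $\epsilon$. It would also be useful to charge for each job that is checkpointed, and to replace Assumption 1 by the random service itself.

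## Appendix A: Proof of Lemma 5

For $\tau\le t$ the claim follows from (1). Write $n=n(t)$, and let $W$ be the set of the $\lceil\epsilon n\rceil$ newest active jobs at time $t$.

Since $M\le\epsilon^2n$, at least $\epsilon n-\epsilon^2n$ jobs of $W$ are waiting, each with remaining work at least $y$. As $g(r,u)\le ru$, at most $sMT/y=\epsilon^2n$ of them finish by time $t+T$. So at least $\epsilon(1-2\epsilon)n>0$ jobs of $W$ remain active throughout $[t,t+T]$. Call them *survivors*.

Let $O$ be the set of active jobs whose rank at time $t$ is below $(1-3\epsilon)n$. They are older than every job in $W$. Suppose that one of them is served at a time $\tau\in[t,t+T]$. Then it and all survivors are among the $\lceil\epsilon n(\tau)\rceil$ newest jobs, which forces $n(\tau)\ge(1-2\epsilon)n$. Its rank at time $\tau$ therefore exceeds $(1-\epsilon)(1-2\epsilon)n\ge(1-3\epsilon)n$. This is impossible, because ranks do not increase.

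Hence all of $O$ and at least one survivor stay active, and $n(\tau)\ge|O|+1\ge(1-3\epsilon)n$. ∎

## Appendix B: Proof of Lemma 6

A machine has type $i$ and starts a burst during $[-d_i/2,d_i/2]$ with probability $1/(L\Delta_i)\ge1/r_0$. It then delivers at least $w_i/2$ during $(0,d_i]$. Among $r_0$ machines, at least one does so with probability at least $1-(1-1/r_0)^{r_0}>1/2$. Thus $g(r_0,d_i)\ge w_i/4$.

For the upper bound, consider an interval of length $u$. A machine of type $k>i$ delivers at most $\Delta_{i+1}u$. A machine of type $k\le i$ delivers at most
$$w_k\lceil u/w_k\rceil\le w_k+u\le w_i+\Delta_{i+1}u,$$
since $w_k\le w_i$ and $\Delta_{i+1}\ge1$. The bound therefore holds for the maximum over any number of machines. ∎
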